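# OPTIMAL DETERMINISTIC RELAXED CQ ALGORITHMS FOR MULTIPLE-SETS SPLIT FEASIBILITY AND FINITE-SUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much relaxed projection methods can gain by building each halfspace at an updated point. Consider $m\ge2$ convex $L$-Lipschitz constraints that have a common solution within distance $R$ of the starting point, and put $\rho=LR/\varepsilon\ge16$. We propose a deterministic algorithm that satisfies all constraints up to $\varepsilon$ after $O(m\rho+\rho^2)$ evaluations of single constraints and their subgradients, in place of the classical $O(m\rho^2)$. More generally, if evaluations are requested $b$ at a time, then $O(m\rho/b+\rho^2)$ rounds suffice. In infinite-dimensional spaces this order is optimal among deterministic methods. We obtain the same exact order for minimizing the maximum or the average of $m$ Lipschitz convex functions over a ball. The bounds count evaluations, not arithmetic operations.

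**Key Words and Phrases:** Split feasibility problem, split equality problem, relaxed CQ algorithm, incremental subgradient method, oracle complexity, vector balancing.

**2020 Mathematics Subject Classification:** 47J25, 90C25, 90C60, 65K05.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ be continuous convex functions. The multiple-sets split feasibility problem (MSFP) [8] asks for a point $x$ with

$$c_i(x)\le0\quad(1\le i\le r),\qquad q_j(Ax)\le0\quad(1\le j\le s).\tag{1.1}$$

For $r=s=1$ this is the split feasibility problem of Censor and Elfving [7], with $C=\{c\le0\}$ and $Q=\{q\le0\}$. Byrne's CQ algorithm [5] solves it by projecting onto $C$ and $Q$. Since these projections may be expensive, Yang [20] used instead the iteration

$$y_n=x_n-\gamma A^*(I-P_{Q(Ax_n)})Ax_n,\qquad x_{n+1}=P_{C(x_n)}y_n.\tag{1.2}$$

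Here $C(x)=\{z\mid c(x)+\langle\xi,z-x\rangle\le0\}$, with $\xi\in\partial c(x)$, is the halfspace built at $x$, and $Q(\cdot)$ is defined likewise.

Moudafi [15] relaxed the split equality problem in the same way. Its multiple-sets form (MSEP), for bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, is

$$c_i(x)\le0\quad(1\le i\le r),\qquad q_j(y)\le0\quad(1\le j\le s),\qquad Ax=By.\tag{1.3}$$

Yu and Wang [21] observed that (1.2) builds both halfspaces from the old point $x_n$, although $y_n$ is available. They replaced $C(x_n)$ by $C(y_n)$, proved weak convergence, and reported smaller iteration counts. Their work raises a question that a convergence theorem does not answer: *how much can be gained by building halfspaces at updated points?*

Both (1.1) and (1.3) are instances of the problem

$$\text{find }x\in H\text{ such that }f_i(x)\le0\quad(1\le i\le m).\tag{1.4}$$

Suppose that the $f_i$ are convex and $L$-Lipschitz, and that a solution lies within distance $R$ of $x_0$. We seek $x$ with $\max_if_i(x)\le\varepsilon$, and we write $\rho=LR/\varepsilon$. Building one halfspace costs one evaluation of a constraint and a subgradient.

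Subgradient projections for $\max_if_i$ need $O(m\rho^2)$ evaluations. So does the method of Deng, Lan and Lin [11], which is optimal when all constraints are evaluated together. To our knowledge, no better dimension-free deterministic bound was known. With randomization, order $m\rho^{2/3}+\rho^2$ is optimal up to logarithmic factors, by Carmon et al. [6] and Asi et al. [1].

The situation is similar for minimizing $\frac1m\sum_if_i$. The incremental subgradient method needs $O(m\rho^2)$ evaluations in cyclic order and $O(\rho^2)$ with random sampling [16]. Woodworth and Srebro [19] proved a deterministic lower bound of order $m\rho$ and matched it using exact proximal maps. For subgradients alone, this leaves a gap between $m\rho+\rho^2$ and $m\rho^2$.

In this paper we close the gap for feasibility, for the maximum and for the average. Let a deterministic method request at most $b$ evaluations per round, using only the answers of earlier rounds. Thus $b=m$ covers the old-point scheme (1.2) and its multiple-sets version [10], while $b=1$ expresses the principle of Yu and Wang. For $m\ge2$, $\rho\ge16$ and infinite-dimensional $H$, we prove that the optimal worst-case number of rounds is

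$$\Theta\Big(\frac mb\,\rho+\rho^2\Big),\tag{1.5}$$

with absolute constants (Theorem 6.2). In this setting there are three consequences.

1. Linearizing all constraints at once costs order $m\rho^2$ halfspaces, whereas updated points allow $m\rho+\rho^2$. The gain has order $\min\{m,\rho\}$. In particular, it is only a constant for two sets.
2. If $m\le\rho$, then $m$ constraints cost no more, in order, than one constraint.
3. If $m\ge\rho$ and $b=1$, then access to exact projections onto the sets $\{f_i\le0\}$ does not improve the order.

The idea is as follows. A deterministic method cannot imitate random sampling by balancing subgradients, because it sees a subgradient only after choosing the index. It does know the current *point* before choosing. If $f_i\le\tau$ at several points, then $f_i\le\tau$ at their mean. We therefore distribute the iterates among the constraints so that the $m$ resulting means almost coincide.

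Several ingredients are classical. We use Haugazeau's projection step [12], a level search in the spirit of [13], and greedy vector balancing by a potential [18]. The reciprocal barrier that avoids a factor depending on $\log m$ is borrowed from [2, 3]. Lu, Guo and De Sa [14] ordered the terms of a finite sum by balancing old gradients, which requires smoothness. The lower bounds adapt the constructions of [17, 19]. The main new results are the upper bounds.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $\mathbb B(x,r)$ is a closed ball, and $f_1,\dots,f_m:H\to\mathbb R$ are continuous and convex. They are therefore subdifferentiable everywhere. If the subgradients of $f_i$ have norm at most $L$ on a set, then $f_i$ is $L$-Lipschitz on that set.

**Definition 2.1.** An *evaluation* at $(i,x)$ returns $f_i(x)$ and some $\xi\in\partial f_i(x)$. A *$b$-method* is a deterministic procedure that works in rounds and finally returns a point. In each round it chooses at most $b$ pairs $(i,x)$, depending only on the answers of earlier rounds, and receives their evaluations.

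**Lemma 2.2.** [4] *Let $Y\subseteq H$ be nonempty, closed and convex. For $x\in H$ and $z\in Y$,*

$$\langle x-P_Yx,z-P_Yx\rangle\le0,\qquad\|P_Yx-z\|^2\le\|x-z\|^2-\|x-P_Yx\|^2.$$

**Lemma 2.3.** [22] *Let $Y$ be as above, $\gamma>0$ and $u_{j+1}=P_Y(u_j-\gamma g_j)$, where the $g_j\in H$ are arbitrary. Then for every $z\in Y$,*

$$\sum_{j=1}^k\langle g_j,u_j-z\rangle\le\frac{\|u_1-z\|^2}{2\gamma}+\frac\gamma2\sum_{j=1}^k\|g_j\|^2.$$

## 3. A balancing rule for choosing the constraints

In this section, vectors $y_1,y_2,\dots$ of the unit ball arrive one at a time. An *online rule* assigns to $y_t$ an index $i_t$ that depends only on $y_1,\dots,y_t$.

**Lemma 3.1.** *Let $I$ be a nonempty finite set and $\lambda>0$. For $i\in I$, let $n_i\ge1$ be an integer and $e_i\in\mathbb B(0,1)$. Put $n=\sum_in_i$. There is an online rule such that, for every sequence $y_1,\dots,y_n\in\mathbb B(0,1)$, each index $i$ is used exactly $n_i$ times and the vectors*

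$$s_i=\sum_{t:\,i_t=i}y_t-\frac{n_i}n\sum_{t=1}^ny_t$$

*satisfy*

$$\sum_{i\in I}\big(\langle e_i,s_i\rangle+\lambda\|s_i\|^2\big)\le18\lambda n+\frac1{8\lambda}.\tag{3.1}$$

*Proof.* Let $\pi_i^t$ be the number of uses of $i$ remaining before step $t$, divided by $n-t+1$. Thus $\pi^t$ is a probability vector. Put

$$\beta_i^t=\pi_i^t-\frac{n_i}n,\qquad U_i^t=\sum_{l\le t}\big(\mathbf 1_{\{i_l=i\}}-\pi_i^l\big)y_l,\qquad\omega_t=\sum_{l=1}^{n-t}\sqrt l,$$

and define

$$\Phi(U)=\sum_i\big(\langle e_i,U_i\rangle+2\lambda\|U_i\|^2\big),\qquad\Gamma(\beta)=\sum_i\beta_i^2+\Big\|\sum_i\beta_ie_i\Big\|^2.$$

At a step $t<n$, the rule chooses, among the $j$ with $\pi_j^t>0$, the smallest one that minimizes the resulting value of

$$\Phi(U^t)+4\lambda\sqrt n\,\omega_t\,\Gamma(\beta^{t+1}).\tag{3.2}$$

The last choice is forced, and $U^n=U^{n-1}$.

Let $\mathbf 1_j$ be the $j$th coordinate vector and $\zeta=\mathbf 1_j-\pi^t$. Choosing $j$ gives

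$$U_i^t=U_i^{t-1}+\zeta_iy_t,\qquad\beta^{t+1}=\beta^t-\frac{\zeta}{n-t}.$$

Average over $j$ with weights $\pi_j^t$. The mean of $\zeta$ is zero, and the mean of $\sum_i\zeta_i^2$ is at most $1$. Since $\Gamma$ is a nonnegative quadratic form, the mean of $\Gamma(\zeta)$ is at most that of $\Gamma(\mathbf 1_j)$, hence at most $2$. The minimum of (3.2) does not exceed its mean, and $\omega_t\le(n-t)^{3/2}$. Therefore

$$\Phi(U^t)-\Phi(U^{t-1})+4\lambda\sqrt n\,\omega_t\big(\Gamma(\beta^{t+1})-\Gamma(\beta^t)\big)\le2\lambda+8\lambda\sqrt{\frac n{n-t}}.$$

We sum over $t<n$ by parts, using $\beta^1=0$, $\omega_n=0$ and $\sum_{l\le n}l^{-1/2}\le2\sqrt n$. This gives

$$\Phi(U^n)+2\lambda Z\le18\lambda n,\qquad Z:=2\sqrt n\sum_{t=1}^n\sqrt{n-t+1}\;\Gamma(\beta^t).\tag{3.3}$$

Now $s_i=U_i^n+V_i$, where $V_i=\sum_t\beta_i^ty_t$. Put

$$\sigma=\sum_i\langle e_i,V_i\rangle=\sum_t\Big\langle\sum_i\beta_i^te_i,\,y_t\Big\rangle.$$

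By the Cauchy–Schwarz inequality, $(\sum_t\alpha_t)^2\le2\sqrt n\sum_t\sqrt{n-t+1}\,\alpha_t^2$ for all real $\alpha_t$. Taking $\alpha_t=|\beta_i^t|$ for each $i$, and then $\alpha_t=\|\sum_i\beta_i^te_i\|$, we get $\sum_i\|V_i\|^2+\sigma^2\le Z$. Since $\sigma\le2\lambda\sigma^2+1/(8\lambda)$, the left side of (3.1) is at most

$$\Phi(U^n)+\sigma+2\lambda\sum_i\|V_i\|^2\le\Phi(U^n)+2\lambda Z+\frac1{8\lambda}.$$

The assertion follows from (3.3). $\square$

We next apply this rule repeatedly. Fix integers $M\ge K\ge1$ and put $\delta=1/(8\sqrt K)$. We keep vectors $D_1,\dots,D_M$, initially zero, and write $w_i=(1+\|D_i\|^2)^{1/2}$.

A *pass* chooses a proper subset $J$ of $\{1,\dots,M\}$ and runs the rule of Lemma 3.1 on its complement $I$. It then replaces $D_i$ by $D_i+\delta d_i$, where

$$d_i=s_i/n_i\quad(i\in I),\qquad d_i=0\quad(i\in J).$$

For $i\in I$, the vector $d_i$ is the mean of the vectors assigned to $i$ minus the mean of all vectors of the pass. An index in $J$ is regarded as receiving every vector. In both cases $\|d_i\|\le2$. We use two choices of the data.

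**Rule I.** Let $u$ solve

$$\sum_{i=1}^M\max\{u-w_i,\,4\delta\}^{-2}=M,\tag{3.4}$$

and put $\eta_i=u-w_i$. Take $J=\{i\mid\eta_i\le4\delta\}$ and $\lambda=5\delta/2$. For $i\notin J$, take

$$n_i=\lceil\eta_i^{-2}\rceil,\qquad e_i=\frac{D_i}{n_i\eta_i^2w_i}.$$

**Rule II.** Take $J=\emptyset$, $\lambda=\delta/2$, $n_i=1$ and $e_i=D_i/w_i$.

The left side of (3.4) equals $4KM$ for small $u$ and then decreases strictly and continuously to $0$. Hence $u$ is well defined. Under both rules $\|e_i\|\le1$. Under Rule I, (3.4) also gives

$$|J|\le\frac M{4K},\qquad n\le2M.\tag{3.5}$$

**Lemma 3.2.** *Let $d_i^k$ be the vector $d_i$ of the $k$th pass. Whatever vectors of the unit ball arrive,*

(i) *under Rule I, $\ \max_i\big\|\sum_{k=1}^Kd_i^k\big\|\le40\sqrt K$;*

(ii) *under Rule II, $\ \frac1M\sum_{i=1}^M\big\|\sum_{k=1}^Kd_i^k\big\|\le16\sqrt K$.*

*Proof.* Let $\theta_i$ be the change of $w_i$ in one pass. The map $D\mapsto(1+\|D\|^2)^{1/2}$ is $1$-Lipschitz, the square root is concave, and $w_i\ge1$. Hence

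$$|\theta_i|\le\delta\|d_i\|\le2\delta,\qquad\theta_i\le\frac{\delta\langle D_i,d_i\rangle}{w_i}+\frac{\delta^2}2\|d_i\|^2.\tag{3.6}$$

(i) Let $\varphi(\eta)=1/\eta$ for $\eta\ge4\delta$, and continue $\varphi$ to the left by its tangent at $4\delta$. This function is positive, convex and differentiable, and $\varphi(\eta)\le1/\eta$ for $\eta>0$. Define

$$\Psi=\min_{v\in\mathbb R}\Big\{Mv+\sum_{i=1}^M\varphi(v-w_i)\Big\}.$$

By (3.4), the minimum is attained at $v=u$. Initially $u=2$ and $\Psi=3M$.

For $i\in J$ we have $\theta_i=0$. For $i\notin J$ we have $|\theta_i|\le\eta_i/2$, and both $\eta_i^{-2}$ and $\eta_i^{-3}$ are at most $n_i^2$. By (3.6),

$$\varphi(\eta_i-\theta_i)-\varphi(\eta_i)\le\frac{\theta_i}{\eta_i^2}+\frac{2\theta_i^2}{\eta_i^3}\le\delta\langle e_i,s_i\rangle+\frac52\delta^2\|s_i\|^2.$$

Bound the new value of $\Psi$ by inserting the old minimizer $u$. By Lemma 3.1, (3.5) and $M\ge K$, one pass increases $\Psi$ by at most

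$$\delta\Big(45\delta n+\frac1{20\delta}\Big)\le\frac{90M}{64K}+\frac1{20}\le\frac{2M}K.$$

Thus $Mu\le\Psi\le5M$ during all $K$ passes. In each pass, either $w_i$ is unchanged or its new value is at most $w_i+\eta_i/2\le u\le5$. By induction $\|D_i\|\le w_i\le5$ throughout. Division by $\delta$ proves (i).

(ii) By (3.6) and Lemma 3.1, one pass increases $\sum_iw_i$ by at most $9\delta^2M+1/4\le M/K$. At the end, $\sum_i\|D_i\|\le\sum_iw_i\le2M$, which proves (ii). $\square$

## 4. A balanced relaxed CQ algorithm for split feasibility and split equality problems

We treat problem (1.4) under the following assumptions.

**(A1)** The solution set $S$ contains a point $x^*$ with $\|x^*-x_0\|\le R$.

**(A2)** All subgradients of the $f_i$ on $\mathbb B(x_0,2R)$ have norm at most $L$.

For the MSFP, take $H=H_1$ and the $m=r+s$ functions $c_i$ and $q_j\circ A$. For the MSEP, take $H=H_1\times H_2$ and the $m=r+s+1$ functions $c_i(x)$, $q_j(y)$ and $\|Ax-By\|$. In both cases (A2) holds for some $L$ under the usual hypothesis that $\partial c_i$ and $\partial q_j$ are bounded on bounded sets.

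**Algorithm 4.1.** Choose $\tau>0$ and integers $K,b\ge1$. Put $M=\max\{m,K\}$ and $\Delta=R/\sqrt K$, and let $f_i=f_1$ for $m<i\le M$. Start with $x=x_0$ and $D_1=\dots=D_M=0$.

*Step 1 (new pass).* Set $a=x$ and compute the data of Rule I. The pass will record points $z_1,\dots,z_n$, and the rule is applied to $y_t=(z_t-a)/\Delta$.

*Step 2 (tests).* Suppose that $z_1,\dots,z_t$ have been recorded, where $0\le t<n$. List the elements of $J$, followed by the indices $i_{t+1},\dots,i_n$ that the rule would assign if $z_{t+1}=\dots=z_n=x$. Call an entry $i$ *violated* if $f_i(x)>\tau$.

Evaluate the entries at $x$ in order, $b$ per round, until a violated entry is found or the list ends. If none is violated, record $z_{t+1}=\dots=z_n=x$ and go to Step 4. Otherwise record $z_l=x$ for each entry $i_l$ preceding the first violated entry, and go to Step 3.

*Step 3 (relaxed projection).* Let $i$ be the first violated entry and $\xi\in\partial f_i(x)$ its subgradient. Put

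$$C_x=\{z\mid f_i(x)+\langle\xi,z-x\rangle\le0\},\qquad W_x=\{z\mid\langle a-x,z-x\rangle\le0\},$$

and replace $x$ by

$$x^+=P_{C_x\cap W_x}(a).\tag{4.1}$$

If $\|x^+-a\|\le\Delta$, go to Step 2. Otherwise discard the pass, leaving the $D_i$ unchanged, and go to Step 1.

*Step 4 (completed pass).* Update the $D_i$ as in Section 3. If this is the $k$th completed pass, put $\bar z^k=\frac1n\sum_tz_t$. If $k<K$, go to Step 1. Otherwise return $\bar x=\frac1K\sum_{k=1}^K\bar z^k$.

**Remark 4.2.** (1) The projection (4.1) onto two halfspaces has a closed form [4, 12]. Every new halfspace is built at the most recent iterate.

(2) The algorithm stores $O(M)$ vectors, and choosing one index by (3.2) takes $O(M)$ vector operations. The saving therefore matters when evaluations are expensive. We have not optimized the constants.

**Theorem 4.3.** *Assume* (A1), (A2) *and $\tau\ge LR/K$. Then Algorithm 4.1 stops after at most*

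$$\frac{5mK}b+7K^2\tag{4.2}$$

*rounds. Its output lies in $\mathbb B(x^*,R)$ and satisfies*

$$\max_if_i(\bar x)\le\tau+\frac{40LR}K.\tag{4.3}$$

*In particular, $\tau=\varepsilon/2$ and $K=\lceil80LR/\varepsilon\rceil$ give $\max_if_i(\bar x)\le\varepsilon$.*

*Proof.* We first bound the movement of the iterates. At the start of a pass, $W_x=H$. If $S\subseteq W_x$, then $S\subseteq C_x\cap W_x$ by the subgradient inequality. So (4.1) is well defined, and $S\subseteq W_{x^+}$ by Lemma 2.2. Hence every iterate of the pass satisfies

$$\|x-x^*\|^2\le\|a-x^*\|^2-\|x-a\|^2.\tag{4.4}$$

Each pass starts from the last iterate of the preceding one. Thus all iterates, and also $\bar x$, lie in $\mathbb B(x^*,R)\subseteq\mathbb B(x_0,2R)$. Moreover, the final values of $\|x-a\|^2$ in all passes have sum at most $R^2$. A discarded pass contributes more than $R^2/K$ to this sum, so fewer than $K$ passes are discarded.

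In Step 3, the inclusion $x^+\in C_x$ gives

$$\tau<f_i(x)\le\langle\xi,x-x^+\rangle\le L\|x-x^+\|.$$

Together with $x^+\in W_x$, this yields

$$\|x^+-a\|^2\ge\|x-a\|^2+\|x^+-x\|^2>\|x-a\|^2+\tau^2/L^2.$$

Consequently Step 3 is executed at most $L^2R^2/\tau^2\le K^2$ times.

We next count the rounds. Step 2 is always followed by Step 3 or Step 4, so it is executed at most $K^2+K\le2K^2$ times. In particular, the algorithm stops. An execution that records $p$ points uses at most $(|J|+p)/b+1$ rounds. There are at most $2K$ passes, so (3.5) shows that at most $4KM$ points are recorded. The number of rounds is therefore at most

$$\frac1b\Big(2K^2\cdot\frac M{4K}+4KM\Big)+2K^2.$$

Since $M\le m+K$, this proves (4.2).

Finally we prove (4.3). In a completed pass, all $y_t$ lie in the unit ball, and $i_t$ is the index that the rule assigns to the recorded sequence $y_1,\dots,y_t$. Lemma 3.2 holds for every sequence, so it applies to the $K$ completed passes, regardless of the failed tests and discarded passes between them.

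By Step 2, each recorded point satisfies $f_{i_t}(z_t)\le\tau$, and also $f_i(z_t)\le\tau$ for all $i\in J$. In the $k$th completed pass, let $p_i^k$ be the mean of the points assigned to $i$ if $i\notin J$, and let $p_i^k=\bar z^k$ if $i\in J$. Then $p_i^k-\bar z^k=\Delta d_i^k$. By convexity, $p_i=\frac1K\sum_kp_i^k$ satisfies $f_i(p_i)\le\tau$. Lemma 3.2(i) gives

$$\|p_i-\bar x\|=\frac\Delta K\Big\|\sum_{k=1}^Kd_i^k\Big\|\le\frac{40R}K.$$

Hence $f_i(\bar x)\le f_i(p_i)+L\|p_i-\bar x\|\le\tau+40LR/K$ for every $i$. $\square$

**Remark 4.4.** Neither $L$ nor $\|A\|$ has to be known. Take $\tau=\varepsilon/2$ and $K=1,2,4,\dots$. Cut each run off after the number of rounds in (4.2), and test its output in $\lceil m/b\rceil$ further rounds. The test succeeds once $K\ge80\rho$. For $\rho\ge1$, the total is still $O(m\rho/b+\rho^2)$.

Under an error bound, restarts give strong convergence.

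**Corollary 4.5.** *Assume* (A1). *Suppose that, on $\mathbb B(x_0,4R)$, the subgradients have norm at most $L$ and $d(x,S)\le\kappa\max\{0,f_1(x),\dots,f_m(x)\}$. Then restarts of Algorithm 4.1 produce points $x^j$ and a limit $x^\infty\in S$ with $\|x^j-x^\infty\|\le2^{2-j}R$. Each restart uses at most $5mK+7K^2$ evaluations, where $K=\lceil160\kappa L\rceil$.*

*Proof.* Put $x^0=x_0$ and $R_j=2^{-j}R$. Obtain $x^{j+1}$ from Theorem 4.3 with $b=1$, starting point $x^j$, radius $R_j$ and $\varepsilon=R_{j+1}/\kappa$. By induction,

$$d(x^j,S)\le R_j,\qquad\|x^j-x_0\|\le4R-4R_j,\qquad\|x^{j+1}-x^j\|\le2R_j.$$

Indeed, the first two inequalities give (A1) and (A2) for the $j$th run. Theorem 4.3 then gives the third and, with the error bound, the first two for $j+1$. The sequence is Cauchy, its limit lies in $S$, and summing the third inequality gives the estimate. $\square$

## 5. Balanced algorithms for inconsistent and finite-sum problems

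When (1.4) has no solution, one minimizes the largest or the average violation. More generally, we consider

$$F_{\max}=\max_if_i\qquad\text{and}\qquad F_{\rm av}=\frac1m\sum_{i=1}^mf_i,$$

with no assumption on the signs of the $f_i$ and no knowledge of the optimal value. We assume the following.

**(A3)** $X$ is a known closed convex set with $x_0\in X\subseteq\mathbb B(x_0,R)$, and all subgradients of the $f_i$ on $X$ have norm at most a known constant $L$.

Projections onto intersections of $X$ with balls and halfspaces require no evaluations.

**Theorem 5.1.** *Assume* (A3), *let $F$ be $F_{\max}$ or $F_{\rm av}$, and let $\rho=LR/\varepsilon\ge1$. For every $b\ge1$, there is a $b$-method that finds $\bar x\in X$ with $F(\bar x)\le\min_XF+\varepsilon$ in $O(m\rho/b+\rho^2)$ rounds. The implied constant is absolute.*

*Proof.* By weak compactness, $F^*=\min_XF$ is attained at some $x^*$. We first construct a *level test*. Given $\ell\in\mathbb R$ and an integer $K\ge1$, it uses at most $5mK/b+7K^2$ rounds and either certifies $F^*>\ell$ or returns $\bar x\in X$ with

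$$F(\bar x)\le\ell+41LR/K.\tag{5.1}$$

*The test for $F_{\max}$.* Run Algorithm 4.1 for the functions $f_i-\ell$ with $\tau=LR/K$, projecting onto $X\cap C_x\cap W_x$ in (4.1). All iterates lie in $X$. If $F^*\le\ell$, the proof of Theorem 4.3 applies with $S=\{z\in X\mid F(z)\le\ell\}$. So an empty intersection, or failure to stop within (4.2), certifies $F^*>\ell$. If the algorithm does return a point, the proof of (4.3) gives (5.1), because that proof uses only convexity, Lemma 3.2 and the Lipschitz bound on $X$.

*The test for $F_{\rm av}$.* Repeat each function $\lceil K/m\rceil$ times. This leaves $F$ unchanged and gives $M$ functions, with $K\le M\le m+K$. Put $\Delta=R/\sqrt K$ and $\gamma=R/(2L)$. Start with $a=x_0$ and $D_i=0$, and use Rule II.

In a pass, let $Y=X\cap\mathbb B(a,\Delta)$ and $u_1=a$. Divide $\{1,\dots,M\}$ into at most $K$ consecutive groups $G_j$, each of size at most $\lceil M/K\rceil\le2M/K$. For $t\in G_j$, set $z_t=u_j$ and let the rule assign $i_t$ to $y_t=(z_t-a)/\Delta$. All indices of the group are known before any of them is evaluated. Evaluate them at $u_j$, obtaining subgradients $\xi_t$, and put

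$$h_j(z)=\frac1M\sum_{t\in G_j}\big(f_{i_t}(u_j)+\langle\xi_t,z-u_j\rangle\big),\qquad u_{j+1}=P_Y(u_j-\gamma\nabla h_j).$$

Every index is used exactly once, so $h=\sum_jh_j$ is an affine minorant of $F$. Since $\|\nabla h_j\|\le2L/K$, Lemma 2.3 gives, for all $z\in Y$,

$$v:=\frac1M\sum_{t=1}^Mf_{i_t}(z_t)\le h(z)+\frac{\Delta^2}{2\gamma}+\frac{2\gamma L^2}K=h(z)+\frac{2LR}K.\tag{5.2}$$

If $v\le\ell+2LR/K$, accept the pass, update the $D_i$ and keep $a$. Otherwise discard it. In that case (5.2) shows that $E=\{z\in X\mid h(z)\le\ell\}$ is disjoint from $Y$. If $E$ is empty, then $F^*>\ell$. If not, replace $a$ by $P_Ea$, which moves it by more than $\Delta$.

When $F^*\le\ell$, we always have $x^*\in E$. By Lemma 2.2, each discarded pass then reduces $\|a-x^*\|^2$ by more than $R^2/K$. Hence $K$ discarded passes certify $F^*>\ell$.

If $K$ passes are accepted first, define $\bar x$ and $p_i$ from them as in Section 4. By convexity, the acceptance condition and Lemma 3.2(ii),

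$$F(\bar x)\le\frac1M\sum_if_i(p_i)+\frac LM\sum_i\|p_i-\bar x\|\le\ell+\frac{2LR}K+\frac{16LR}K.$$

This implies (5.1). There are at most $2K$ passes, so the number of rounds is at most

$$2K^2\Big(\frac{2M}{Kb}+1\Big)\le\frac{4mK}b+6K^2.$$

*The search for the level.* Maintain an interval $[\alpha,\beta]$ containing $F^*$, together with a point of $X$ whose value is at most $\beta$. Initially take $x_0$, $\beta=F(x_0)$ and $\alpha=\beta-LR$, at a cost of $\lceil m/b\rceil$ rounds.

While $g=\beta-\alpha>\varepsilon$, apply the test with $\ell=\alpha+g/2$ and $K=\lceil164LR/g\rceil\le165LR/g$. According to the outcome, replace $\alpha$ by $\ell$ or $\beta$ by $\ell+g/4$. Each test multiplies $g$ by at most $3/4$, and every tested $g$ exceeds $\varepsilon$. The values of $K$ therefore have sum $O(\rho)$, and their squares have sum $O(\rho^2)$. $\square$

## 6. Lower bounds and comparison with old-point algorithms

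We now show that the preceding bounds are optimal. Part (i) below is the argument of Nemirovski and Yudin [17]. Part (ii) adapts that of Woodworth and Srebro [19] to consistent constraints and projections.

**Theorem 6.1.** *Let $H$ be infinite-dimensional and $m\ge2$. For each deterministic method of the kinds below, there are nonnegative convex $L$-Lipschitz functions $f_1,\dots,f_m$ with a common zero in $\mathbb B(x_0,R)$ for which the output $\hat x$ satisfies the stated bound.*

(i) *For a $b$-method with at most $T$ rounds, whatever $b$ is,*

$$F_{\rm av}(\hat x)\ge\frac{LR}{2\sqrt{T+1}}.$$

(ii) *For a method with at most $N\ge1$ evaluations, even if an evaluation at $(i,x)$ also returns the projection of $x$ onto $\{f_i\le0\}$,*

$$F_{\rm av}(\hat x)\ge\frac{mLR}{12N+8m}.$$

(iii) *For a method with at most $N$ evaluations whose indices are prescribed in advance,*

$$F_{\max}(\hat x)\ge\frac{LR}{2\sqrt{N/m+1}}.$$

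*Proof.* By translation and scaling, let $x_0=0$ and $L=R=1$.

(i) Put $k=T+1$ and regard $\hat x$ as the query of round $k$. Let $\gamma_t=(1-\frac t{2k})/\sqrt k$. Once the queries of round $t$ are announced, choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to all points queried so far, including those of round $t$. Answer for every index according to

$$g_t(x)=\max\Big\{0,\ \max_{l\le t}\big(\langle v_l,x\rangle+\gamma_l\big)\Big\}.$$

Finally let all $f_i$ equal $g_k$. At a query of round $t$, the $t$th affine piece has value $\gamma_t$, and each later piece has the smaller value $\gamma_l$. Hence $g_k=g_t$ near that query, and all answers are valid. The function $g_k$ vanishes at $-k^{-1/2}\sum_tv_t$, while $g_k(\hat x)\ge\gamma_k=1/(2\sqrt k)$.

(ii) Split the evaluations into $k=\lceil N/\lfloor m/2\rfloor\rceil\le3N/m+1$ consecutive phases, each containing at most $m/2$ evaluations. Fix a unit vector $v_0$. At the end of phase $t$, choose a unit vector $v_t$ orthogonal to the earlier ones and to all points queried so far. Choose $v_k$ orthogonal to $\hat x$ as well. With $\mu=(k+1)^{-1/2}$, consider the equations

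$$(E_0)\ \ \langle v_0,x\rangle=\mu,\qquad(E_t)\ \ \langle v_t-v_{t-1},x\rangle=0\quad(1\le t\le k).$$

Let $C_i$ be the affine subspace defined by $(E_0)$ and by those $(E_t)$ for which $i$ was not queried in phase $t$. Put $f_i=d(\cdot,C_i)$. The unit vector $\mu\sum_{t=0}^kv_t$ belongs to every $C_i$.

Suppose that $(i,x)$ is queried in phase $t$, so that $(E_t)$ is not an equation of $C_i$. Let $p$ be the projection of $x$ onto the affine subspace given by the equations of $C_i$ with index less than $t$. These equations are already fixed. Since $p-x\in\operatorname{span}\{v_0,\dots,v_{t-1}\}$, the point $p$ is orthogonal to $v_t,\dots,v_k$ and satisfies all equations of index greater than $t$. Thus $p=P_{C_i}x$. We may therefore answer with $p$, the value $\|x-p\|$, and the subgradient $(x-p)/\|x-p\|$, or $0$ if $x=p$.

Let $r_t$ be the absolute residual of $(E_t)$ at $\hat x$. Since $\langle v_k,\hat x\rangle=0$, we have $\sum_tr_t\ge\mu$. The sum of the $r_t$ over the equations of $C_i$ is at most

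$$2\sum_{t=0}^k|\langle v_t,\hat x-P_{C_i}\hat x\rangle|\le2\sqrt{k+1}\,f_i(\hat x).$$

Each equation is used by at least $m/2$ of the sets. Averaging over $i$ gives $\mu/2\le2\sqrt{k+1}\,F_{\rm av}(\hat x)$. Hence

$$F_{\rm av}(\hat x)\ge\frac1{4(k+1)}\ge\frac m{12N+8m}.$$

(iii) Some index occurs at most $N/m$ times. Let all other functions be zero, and construct the remaining one as in (i). $\square$

**Theorem 6.2.** *Let $H$ be infinite-dimensional, $m\ge2$, $b\ge1$ and $\rho=LR/\varepsilon\ge16$. For convex $L$-Lipschitz functions $f_1,\dots,f_m$, consider the following tasks:*

(a) *find $x$ with $\max_if_i(x)\le\varepsilon$, under* (A1);

(b) *minimize $F_{\max}$ over $\mathbb B(x_0,R)$ to accuracy $\varepsilon$;*

(c) *minimize $F_{\rm av}$ over $\mathbb B(x_0,R)$ to accuracy $\varepsilon$.*

*For each task, the least number of rounds in which a $b$-method solves every instance is $\Theta(m\rho/b+\rho^2)$, with absolute constants.*

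*Proof.* The upper bounds are Theorems 4.3 and 5.1. In the instances of Theorem 6.1, both optimal values are zero and $F_{\max}\ge F_{\rm av}$. Suppose that $T$ rounds always suffice. Part (i) gives $T\ge\rho^2/4-1\ge\rho^2/5$. Part (ii), with $N=bT$, gives $bT\ge m(\rho-8)/12\ge m\rho/24$. $\square$

**Remark 6.3.** The lower bounds for (a) hold within the class of MSFPs, as one sees by taking $A=I$.

By Theorem 6.1(i), a deterministic algorithm that linearizes all $m$ constraints in each round needs at least $m\rho^2/5$ evaluations in the worst case. This holds for any stepsizes, inertial terms or stored halfspaces. By part (iii), the same is true of every prescribed order of the constraints, including the cyclic order of [9], even when updated points are used.

Algorithm 4.1 combines updated points with an adaptive order and needs only $O(m\rho+\rho^2)$ evaluations. Neither feature can be dropped.

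## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, *Stochastic bias-reduced gradient methods*, Adv. Neural Inf. Process. Syst., **34**(2021).

[2] J.-Y. Audibert, S. Bubeck, *Minimax policies for adversarial and stochastic bandits*, Proc. 22nd Conference on Learning Theory, 2009.

[3] J. Batson, D.A. Spielman, N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., **41**(2012), 1704-1721.

[4] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[5] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., **18**(2002), 441-453.

[6] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, *Thinking inside the ball: near-optimal minimization of the maximal loss*, Proc. 34th Conference on Learning Theory, 2021.

[7] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algor., **8**(1994), 221-239.

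[8] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Probl., **21**(2005), 2071-2084.

[9] Y. Censor, A. Lent, *Cyclic subgradient projections*, Math. Program., **24**(1982), 233-235.

[10] Y. Censor, A. Motova, A. Segal, *Perturbed projections and subgradient projections for the multiple-sets split feasibility problem*, J. Math. Anal. Appl., **327**(2007), 1244-1256.

[11] Q. Deng, G. Lan, Z. Lin, *Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization*, arXiv:2412.06319.

[12] Y. Haugazeau, *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*, Thèse, Université de Paris, 1968.

[13] C. Lemaréchal, A. Nemirovskii, Y. Nesterov, *New variants of bundle methods*, Math. Program., **69**(1995), 111-147.

[14] Y. Lu, W. Guo, C. De Sa, *GraB: finding provably better data permutations than random reshuffling*, Adv. Neural Inf. Process. Syst., **35**(2022).

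[15] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., **79**(2013), 117-121.

[16] A. Nedić, D.P. Bertsekas, *Incremental subgradient methods for nondifferentiable optimization*, SIAM J. Optim., **12**(2001), 109-138.

[17] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] J. Spencer, *Balancing games*, J. Combin. Theory Ser. B, **23**(1977), 68-74.

[19] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29**(2016); arXiv:1605.08003.

[20] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl., **20**(2004), 1261-1266.

[21] H. Yu, F. Wang, *Modified relaxed CQ algorithms for split feasibility and split equality problems in Hilbert spaces*, Fixed Point Theory, **21**(2020), 819-832.

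[22] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, Proc. 20th International Conference on Machine Learning, 2003.
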